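# The Smallest Invariant Target for Assumption-Free Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which features can be discarded from a binary regression when nothing is assumed about the distribution of the i.i.d. data. Liu and Ruan defined the *signal set* $S$ as the smallest set such that $(Y,X_S)$ is independent of the remaining features. This set can be much larger than the Markov blanket, and it looks like a technical convenience. We show that it is forced.

- Fix the number $p$ of real-valued features. Suppose that, under every distribution, a selector keeps a sufficient set with probability tending to one. Then *every* distribution has a lossless, feature-by-feature recoding on which the selector keeps all of $S$, with probability tending to one along a sequence of sample sizes. Hence every sufficient, recoding-invariant, universally estimable target contains $S$.
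- The reason is algebraic. A variable lies in $S$ exactly when some product reweighting of the other features gives it a main effect.
- The set $S$ can be recovered. Marginal screening under random weights costs $O(np\log^2 n)$ operations, controls false positives in finite samples under every distribution, and is universally consistent. For a fixed signal on $s$ variables it needs order $p^{2(s-1)}\log p$ samples at most, and order $p^{s-1}\log p$ for a pure interaction.

The same argument classifies conditional independence statements: those that can be confirmed on all recodings are exactly those that follow from an unconditional independence. The impossibility persists among continuous densities that are smooth inside a cube. We make no claim about classes with a prescribed modulus of continuity.

## 1 Introduction

Features in applications are seldom independent. In a genetic association study, a causal variant is correlated with its neighbors, these with their own neighbors, and so on along the chromosome. One would like to keep the causal variant and drop the rest. The usual formalization is the Markov blanket, a smallest set $R$ with $P(Y=1\mid X)=P(Y=1\mid X_R)$. Guarantees for this target rest on assumptions, such as regularity and a minimal signal strength [1] or a known feature distribution [2].

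Liu and Ruan [11] wanted to avoid such assumptions, so they changed the target. They call a feature noise only if it belongs to a group that is *independent* of the response and of all the other features. What remains is the signal set $S$. They regard this independence as the cost of a nonparametric theory, and later work assumes it as well [15]. Their algorithm aims at some sufficient subset of $S$. Two problems are left open.

1. *Problem of the Target.* Is the cost real? A cleverer method might discard some dependent but useless features and still work for all distributions.
2. *Problem of Recovery.* Can $S$ be found exactly, whatever the signal, without searching through subsets?

We answer both with a single fact about reweighting.

### 1.1 Tilts and Recodings

To *tilt* a distribution is to reweight it by a product $\prod_k\phi_k(X_k)$. We prove that $j\in S$ if and only if some tilt of the other features makes $X_j$ and $Y$ marginally dependent (Theorem 1).

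The statistician can tilt. Doing so at random turns every signal variable into a main effect, so marginal screening finds $S$ (Theorems 4 and 5).

The distribution can tilt too. Suppose each feature is occasionally stored in a code too fine for the sample to resolve, with a probability that depends on its value. No information is lost. To the statistician, however, the affected rows look like draws from a tilted distribution, in which every member of $S$ is needed. For fixed $p$, we use this to show that any universally safe selector keeps all of $S$, at infinitely many sample sizes, on a recoding of any given distribution (Theorem 2).

Together, these results make $S$ the smallest sufficient, recoding-invariant target that can be estimated without assumptions (Corollary 3).

### 1.2 Relation to Prior Work

Shah and Peters [17] proved that a conditional independence test with uniform level over all densities has no power against any alternative. Sutherland [19] recently treated pointwise guarantees. Over densities with bounded support, no test has both pointwise asymptotic level below one and consistency against every alternative. The same holds for testing whether a given set of features is sufficient, which answers a question of Györfi, Linder and Walk [7]. So it is already known that Markov blankets cannot be estimated universally.

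These theorems show that *some* null distribution defeats each method. We determine *which* ones do, up to recoding, and which conclusions remain available. Hiding information in fine digits is the idea of [17]. In our version a feature hides only its own value, and this is what lets us start from an arbitrary distribution. Alternating between two hypotheses is also a classical device; see [4].

On the positive side, Ryabko [16] recovers the independent blocks of a random vector consistently, so the mere estimability of $S$ is known. Reweighting to expose XOR-type variables is the *skewing* of Page and Ray [13], analyzed for Boolean functions and product distributions in [8]. Complex tilts are used in source separation [20]. The factorization step in Theorem 1 adapts the commutator criterion for multilinear polynomials of Shpilka and Volkovich [18]. Our contribution is to show that these tools identify $S$ for an arbitrary law and mark the exact limit of universal selection.

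### 1.3 Problem Setup

We observe $n$ i.i.d. copies of $(X,Y)\in\mathbb R^p\times\{0,1\}$ with law $P$. A set $R\subseteq[p]$ is *sufficient* if $Y\perp X_{R^c}\mid X_R$. The sets $R$ with $(Y,X_R)\perp X_{R^c}$ are closed under intersection, so there is a smallest one [11]. This is the signal set $S=S(P)$, and $s=|S|$.

A *selector* is a sequence $\hat S_n$ of measurable, possibly randomized, set-valued statistics. It is *safe at level $\eta$* on a class $\mathcal P$ if
$$\liminf_{n\to\infty}Q(\hat S_n\text{ is sufficient for }Q)\ge1-\eta\qquad\text{for every }Q\in\mathcal P .$$
*Safe* alone means $\eta=0$. This is a weak demand. There are finitely many subsets, so a selector must be safe if regression on its output is to be $L^2$-consistent for all laws.

A *recoding* of $P$ is the law of $(X',Y)$, where each $X_k'$ is drawn from $X_k$ by its own Markov kernel, independently over $k$, and $X_k$ is a function of $X_k'$. It is an *$\varepsilon$-recoding* if $X'=X$ with probability at least $1-\varepsilon$. A recoding preserves $P(Y=1\mid X_R)$ for every $R$, and it preserves all conditional independences among the coordinates. In particular it preserves $S$ and the sufficient sets.

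Three objections deserve an answer.

- *Are recodings a fair test?* They leave the predictive value of every set of features unchanged. Ours are rough near the edge of the support, however. A user who assumes a modulus of continuity, as in [12], is outside our theorem.
- *Is failure along a subsequence enough?* It rules out consistency, and we can make the bad stretches of sample sizes as long as we like. We do not claim failure at all large $n$.
- *What if $S$ contains every feature?* Then discarding any feature requires an assumption. Section 5.2 gives a graded version of $S$ for this case.

### 1.4 Outline of Paper

- Section 2 characterizes the signal set through tilts.
- Section 3 shows that no smaller invariant target is available.
- Section 4 gives the algorithm and its guarantees.
- Section 5 treats general conditional independences, variable importance and logistic interactions.

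All proofs are in the appendices.

**Notation.** Write $Z_0=Y$ and $Z_k=X_k$, and let $X_{-j}$ denote all features but the $j$th. Fix an increasing bijection $\mathbb R\to(0,1)$. The *cells of resolution $m$* are the preimages of the dyadic intervals of length $2^{-m}$. The cells of $Y$ are its two values. A *step function* is constant on cells, or on products of cells. We write $\hat E$ for the sample mean.

## 2 Characterizing the Signal Set

A *statement* $(A,B,C)$ consists of disjoint subsets of $\{0,\dots,p\}$ with $A,B\ne\emptyset$ and $0\notin C$. It is *true* if $Z_A\perp Z_B\mid Z_C$.

**Definition 1.** The statement *splits* if $C$ is a disjoint union $C_1\cup C_2$ with $Z_{A\cup C_1}\perp Z_{B\cup C_2}$.

A statement that splits is true, and it is true because of an unconditional independence. The condition is familiar as the separation rule of bidirected graphs [14]. From the definition of $S$,
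$$(\{0\},\{j\},[p]\setminus\{j\})\text{ splits}\iff j\notin S,\qquad(\{0\},R^c,R)\text{ splits}\iff R\supseteq S,\tag{1}$$
for every $j$ and every $R\ne[p]$.

For bounded positive functions $\phi_k$, let $\Phi=\prod_{k\in C}\phi_k(X_k)$, and let $P_C^\phi$ have density proportional to $\Phi$ with respect to $P$. The covariance of $f(Z_A)$ and $g(Z_B)$ under $P^\phi_C$ is a positive multiple of
$$\Delta(f,g,\phi)=E[\Phi]\,E[fg\Phi]-E[f\Phi]\,E[g\Phi].\tag{2}$$

**Theorem 1.** *Let $P$ be any law.*

(a) *If $(A,B,C)$ splits, then $Z_A\perp Z_B$ under $P_C^\phi$ for every $\phi$.*

(b) *There are smooth functions $\phi_1,\dots,\phi_p:\mathbb R\to[\frac12,1]$ such that, for every statement $(A,B,C)$ that does not split, $Z_A$ and $Z_B$ are dependent under $P_C^\phi$.*

The proof is in Appendix A. By (1), the variables that can be given a main effect are exactly the members of $S$.

**Example 1.** Let $U_1,U_2$ be independent fair bits, and set $X_1=U_1+2U_2$, $X_2=U_2$ and $Y=U_1$. Then $X_2$ is independent of $Y$, both marginally and given $X_1$. It is thus irrelevant even in the strict sense of Kohavi and John [9]. Yet $S=\{1,2\}$. Doubling the weight of the event $X_1\in\{0,3\}$ makes $X_2$ and $Y$ correlated.

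## 3 The Limits of Safe Selection

Fix a law $P$ with $X\in(0,1)^p$. Any law takes this form after a monotone change of scale. Let $\mathcal P$ be one of the following classes.

- **(C1)** All laws on $\mathbb R^p\times\{0,1\}$.
- **(C2)** The laws whose densities $x\mapsto\pi(x,y)$ are continuous on $\mathbb R^p$, vanish outside $[0,2]^p$, and are infinitely differentiable on $(0,2)^p$. This choice is allowed when the densities of $P$ lie in $C^\infty(\mathbb R^p)$.

Either class may be restricted further by an *overlap* condition, provided $P$ satisfies it: the density with respect to the product of the $p+1$ marginals lies in $[\Lambda^{-1},\Lambda]$. A smaller class makes the next theorem stronger.

**Theorem 2.** *Fix $P$ and $\mathcal P$ as above, let $S=S(P)$, and let $\varepsilon\in(0,1]$.*

(a) *There is a law $Q\in\mathcal P$ with the following property. For every selector, every $n$ and every $\delta>0$, some $\varepsilon$-recoding $P'\in\mathcal P$ of $P$ satisfies*
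$$P'(\hat S_n\supseteq S)\ \ge\ Q(\hat S_n\text{ is sufficient for }Q)-\delta .$$

(b) *Let $\hat S_n$ be safe at level $\eta$ on $\mathcal P$, and let $G:\mathbb N\to\mathbb N$ be any function. There are a single $\varepsilon$-recoding $P'\in\mathcal P$ of $P$ and integers $n_1<n_2<\cdots$ such that*
$$P'(\hat S_n\supseteq S)\ \ge\ 1-\eta-3\cdot2^{-l}\qquad\text{whenever }n_l\le n\le G(n_l).$$

The proof is in Appendix B. With $G(n)=n^2$, the bad sample sizes have upper density one.

**Example 2.** Take a Gaussian AR(1) sequence of $p$ features with any nonzero correlation. Let $Y$ follow a logistic regression on the first feature, with nonzero slope. Map each feature into $(0,1)$ by the logistic function. The Markov blanket is $\{1\}$, while $S=[p]$. Every selector that is safe on (C2) therefore returns *all* $p$ features, with probability tending to one along a subsequence, under some recoding whose Markov blanket is still $\{1\}$.

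Call a map $P\mapsto T(P)\subseteq[p]$ an *invariant target* if $T(P)$ is always sufficient for $P$ and is unchanged by recodings. Call it *estimable* if some selector satisfies $P(\hat S_n=T(P))\to1$ for every $P$.

**Corollary 3.** *The signal set is an estimable invariant target. Every estimable invariant target satisfies $T(P)\supseteq S(P)$ for all $P$.*

**Remark.** The guarantees in [11] allow a sufficient proper subset of $S$. There is no conflict, because that analysis treats the rebalancing weights $P(Y\mid X_{\hat S})$ as known. Any safe version that estimates them is subject to Theorem 2, whatever its thresholds.

## 4 The Finite Sample Tilted Screening Algorithm

To use Theorem 1 we draw the tilt at random. We take complex weights of modulus one, so that no conditions on the features are needed.

> **Algorithm 1 (Tilted Screening).** *Input:* $n\ge2$ observations and a level $\alpha\in(0,1)$.
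>
> Set $M=\lceil\log_2n\rceil$, $\lambda=8\sqrt{\log(16pM^2/\alpha)/n}$ and $\hat S=\emptyset$. For each resolution $m=1,\dots,M$, repeat the following $M$ times.
>
> 1. Draw step functions $h_1,\dots,h_p$ of resolution $m$, with all values independent and uniform on $[-1,1]$.
> 2. For each $j$, put $W_j=\exp\big(\mathrm i\,p^{-1/2}\sum_{k\ne j}h_k(X_k)\big)$ and
> $$\hat\Delta_j=\hat E[W_j]\,\hat E[Yh_j(X_j)W_j]-\hat E[YW_j]\,\hat E[h_j(X_j)W_j].$$
> 3. Add to $\hat S$ every $j$ with $|\hat\Delta_j|>\lambda$.

The sum over all $k$ is computed once per observation. A round therefore takes $O(np)$ arithmetic operations, and the whole algorithm takes $O(np\log^2n)$.

**Remark.** Let $W$ be the weight built from all $p$ features. The average of $|E[(Y-EY)W]|^2$ over $h$ is, for balanced classes, proportional to the objective of [11] with an exponential kernel and the Hamming distance between cells. Noise features shrink that quantity, which is the source of self-penalization. For a noise feature $j$, the two products in the population version of $\hat\Delta_j$ cancel exactly.

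### 4.1 Controlling False Positives

**Theorem 4.** *For every $n\ge2$, every $p$ and every law $P$, Algorithm 1 satisfies $P(\hat S\subseteq S)\ge1-\alpha$.*

### 4.2 Recovering Signals

For $j\in S$, let $D_j(g,\phi)$ be the quantity (2) for the statement $(\{0\},\{j\},S\setminus\{j\})$, with $f(y)=y$. On step functions it is a polynomial in the values of $g$ and of the $\phi_k-1$. The *order* $d$ of the signal is the least integer such that, at some resolution, every $D_j$ has a nonzero term of total degree at most $d$ in the $\phi_k-1$.

**Theorem 5.** *Let $S\neq\emptyset$.*

(a) *Every signal has $d\le2(s-1)$. If each signal variable is marginally dependent with $Y$, then $d=0$. If the signal is a pure interaction, meaning $X_R\perp Y$ for all $R\subsetneq S$, then $d\le s-1$.*

(b) *There is a constant $K$, depending only on the law of $(Y,X_S)$, such that for every $p$ and every law of the noise features,*
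$$n\ge K\,p^{d}\log(16pM^2/\alpha)\quad\Longrightarrow\quad P(\hat S=S)\ge1-\alpha-s\,n^{-1/2}.$$

The proofs of Theorems 4 and 5 are in Appendix C. With $\alpha=1/n$, they show that Algorithm 1 estimates $S$ consistently under every fixed law.

**Remark.** The sample size $p^{2(s-1)}\log p$, obtained in [11] for pure interactions, thus suffices for exact recovery of every signal. For pure interactions $p^{s-1}\log p$ is enough. We do not claim that these exponents are optimal, and the theorem does not match the $\log p$ rate of [11] for hierarchical interactions. The cost is nearly linear in the size of the data, which itself grows with $p^{d}$.

## 5 Going Beyond Selection

The proofs for this section are in Appendix D. Throughout, $p$ is fixed.

### 5.1 Confirming Conditional Independences

A procedure that returns a list of statements is *sound* on $\mathcal P$ if, under each law in $\mathcal P$, all the returned statements are true with probability tending to one.

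**Theorem 6.** (a) *Let $P$, $\mathcal P$ and $\varepsilon$ be as in Theorem 2. For every procedure that is sound on $\mathcal P$, some $\varepsilon$-recoding $P'\in\mathcal P$ of $P$ satisfies*
$$\limsup_{n\to\infty}P'(\text{every returned statement splits})=1 .$$

(b) *There is a procedure, sound on all laws, that returns exactly the statements that split with probability tending to one.*

This is a dichotomy for each true statement under each law. If the statement splits, one universally consistent test accepts it under all recodings. If it does not split, every consistent test rejects it along a subsequence under some recoding.

For instance, consider an estimator of the conditional independence graph of $X$ that asymptotically never misses an edge. In Example 2 the true graph is a path. On some recoding, the estimator returns the complete graph along a subsequence.

### 5.2 Measuring Importance

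The leave-one-out importance of feature $j$ (compare [10]) is
$$\mathsf I_j(P)=E\big[(E[Y\mid X]-E[Y\mid X_{-j}])^2\big].$$
A *coarsening* of $P$ passes each feature independently through its own Markov kernel with finitely many outputs. Let $\mathsf I_j^*(P)$ be the supremum of $\mathsf I_j$ over all coarsenings. A related maximum over subsets of features appears in [3].

Fix $\alpha\in(0,1)$. In the spirit of [5], call a functional $\theta$ *certifiable* if there are statistics $\hat\theta_n$ such that, under every $P$, we have $P(\hat\theta_n\le\theta(P))\ge1-\alpha$ for all $n$, and $\hat\theta_n\to\theta(P)$ in probability.

**Theorem 7.** *The functional $\mathsf I_j^*$ is the smallest certifiable, recoding-invariant functional that dominates $\mathsf I_j$. It is positive exactly when $j\in S$. It equals $\mathsf I_j$ when the features are independent.*

### 5.3 Naming Interactions

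Algorithm 1 finds variables but does not say which of them interact. On the logistic scale, this cannot be done universally even with independent features. Say that $j$ and $k$ *interact* if the log odds cannot be written as $a(X_{-j})+b(X_{-k})$ almost surely.

**Proposition 8.** *Suppose that, under every law with independent features and finite log odds, a procedure returns a set of pairs containing all interacting pairs with probability tending to one. Let $P$ be any additive logistic model with independent features in $(0,1)$, and let $\varepsilon\in(0,1]$. Then $P$ has an $\varepsilon$-recoding $P'$, again additive, such that*
$$\limsup_{n\to\infty}P'(\text{all pairs in }S\text{ are returned})=1 .$$

The mechanism is the noncollapsibility of odds ratios [6].

## 6 Conclusions

Independence between signal and noise entered the theory of kernel variable selection as a convenient way to obtain guarantees. It turns out to describe exactly what can be discarded by a method that must be safe for all distributions and must succeed however each feature is encoded. The corresponding target is found by marginal screening after random reweighting. A guarantee for any smaller target has to use a restriction on the distribution or on the encoding.

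## Appendix A: Proof of Theorem 1

**Lemma A.1.** *If $(A,B,C)$ does not split, then for all large $m$ the quantity (2) is a nonzero polynomial in the values of the step functions $f,g,\phi_k$ of resolution $m$.*

*Proof.* Replace each coordinate by its cell at resolution $m$. Suppose the discretized statement splits for infinitely many $m$. Then one pair $(C_1,C_2)$ works infinitely often. The cells are nested and generate the Borel sets, so this pair splits the original statement, a contradiction. Hence for all large $m$ the discretized statement does not split. Fix such an $m$.

Let $a$, $b$ and $c_k$ range over the cells of $Z_A$, $Z_B$ and $X_k$, and define
$$H(u,v,t)=\sum_{a,b,c}P(a,b,c)\,u_a\,v_b\prod_{k\in C}t_{k,c_k}.$$
If $u$, $v$ and $t_k$ list the values of $f$, $g$ and $\phi_k$, then
$$\Delta=H(\mathbf 1,\mathbf 1,t)\,H(u,v,t)-H(u,\mathbf 1,t)\,H(\mathbf 1,v,t).$$
Suppose this vanishes identically.

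The polynomial $H$ is homogeneous of degree one in each group of variables $u$, $v$, $t_k$. Factor it into irreducibles over $\mathbb R$. Each factor is homogeneous in each group, and degrees add. So each group occurs in exactly one factor.

Let $F$ be the factor containing $u$. It divides $H(u,\mathbf 1,t)H(\mathbf 1,v,t)$. Both of these polynomials are nonzero, since $H(\mathbf 1,\mathbf 1,\mathbf 1)=1$. The second is free of $u$, so $F$ does not divide it. As $F$ is prime, it divides $H(u,\mathbf 1,t)$, and is therefore free of $v$.

It follows that $H=F(u,t_{C_1})\,F'(v,t_{C_2})$ for a partition $C=C_1\cup C_2$. Comparing coefficients, $P(a,b,c)$ is a function of $(a,c_{C_1})$ times a function of $(b,c_{C_2})$. The discretized statement thus splits, a contradiction. ∎

*Proof of Theorem 1.* For (a), $\Phi$ is a function of $X_{C_1}$ times a function of $X_{C_2}$. The tilt therefore preserves the independence of $Z_{A\cup C_1}$ and $Z_{B\cup C_2}$.

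For (b), choose one resolution at which Lemma A.1 holds for all the finitely many statements that do not split. For each such statement, fix $f$ and $g$ so that $\Delta$ is a nonzero polynomial in $t$. Choose $t$, with entries in $(\frac12,1)$, outside all the zero sets.

Now approximate each resulting step function, in $L^1$ of the law of $X_k$, by a smooth function with values in $[\frac12,1]$. All the functions are bounded, so each $\Delta$ is continuous under this approximation and remains nonzero. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 3

### B.1 Erasing and Coding

Let $X\in(0,1)^p$. Fix a $C^\infty$ probability density $\rho$ supported in $[0,1]$. For $l\ge1$, reserve the interval $\mathcal J_l=(2-2^{1-l},\,2-2^{-l})$.

A *labeling* assigns to each feature a label in $\{0,1,2,\dots\}$, drawn from a kernel that depends only on that feature's value. Labels are drawn independently across features. An entry $x$ with label $0$ is reported as it is. An entry with label $l\ge1$ is reported as $2-2^{1-l}+2^{-l}c\in\mathcal J_l$, where $c$ is produced in one of two ways.

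- If interval $l$ is *erased*, $c$ is a fresh draw $U\sim\rho$.
- If interval $l$ is *coded*, with frequency $q$ and key $\kappa\in[0,1)^{q}$, then
$$c=\frac1q\Big(N+\frac{N'+\kappa_N+x}{q+1}\Big).$$
Here $N=\lfloor qU\rfloor$ for a fresh $U\sim\rho$, and $N'$ is a fresh uniform draw from $\{0,\dots,q-1\}$.

Coding loses nothing. We have $N=\lfloor qc\rfloor$, and $x$ is the fractional part of $(q+1)(qc-N)-\kappa_N$.

A *draft at stage $l$* is a law of the reported data in which the intervals before $l$ are coded and the others are erased. There is exactly one draft at stage $1$, denoted $Q_1$. A law in which all intervals are coded is a recoding of $P$.

For a measurable $[0,1]$-valued function $\psi$ of finitely many observations, write $Q\psi$ for its expectation under i.i.d. sampling from $Q$.

**Lemma B.1.** *Let $Q$ be a draft at stage $l$. Given finitely many functions $\psi$ and $\delta>0$, interval $l$ can be coded so that the resulting draft $\tilde Q$ satisfies $|\tilde Q\psi-Q\psi|\le\delta$ for each of them.*

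*Proof.* Draw the key uniformly at random, and write $\tilde Q_\kappa$ for the resulting draft. Fix $r$. We claim that the law of $r$ observations from $\tilde Q_\kappa$, averaged over $\kappa$, tends in total variation to $Q^{\otimes r}$ as $q\to\infty$.

Condition on the raw data, the labels, and the reports of all entries whose label is not $l$. At most $rp$ entries have label $l$. Their indices $N$ are distinct except with probability at most $(rp)^2\|\rho\|_\infty/q$. Distinct indices use independent coordinates of the key. So, at this cost in total variation, we may give each entry its own fresh uniform $\kappa_N$.

Then $N'+\kappa_N$ is uniform on $[0,q]$. Whatever $x$ is, $(N'+\kappa_N+x)/(q+1)$ is within total variation $1/(q+1)$ of a uniform variable on $(0,1)$. Hence $c$ is within $1/(q+1)$ of the histogram of $\rho$ with $q$ bins. That histogram tends to $\rho$ in $L^1$, which proves the claim.

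Let $\psi$ be a function of $n$ observations. Apply the claim to $\psi$ with $r=n$, and to $\psi\otimes\psi$ with $r=2n$. This gives
$$E_\kappa[\tilde Q_\kappa\psi]\to Q\psi,\qquad E_\kappa[(\tilde Q_\kappa\psi)^2]\to(Q\psi)^2 .$$
So $\tilde Q_\kappa\psi\to Q\psi$ in probability. For large $q$, some key works for all the given functions. ∎

**Lemma B.2.** *Fix a labeling and functions $\psi_n$ of $n$ observations.*

(a) *For every $n$ and $\delta>0$, some fully coded law $P'$ has $|P'\psi_n-Q_1\psi_n|\le\delta$.*

(b) *Suppose $\liminf_nQ\psi_n\ge1-\eta$ for every draft $Q$. For every $G$ there are a fully coded law $P'$ and integers $n_1<n_2<\cdots$ with $P'\psi_n\ge1-\eta-3\cdot2^{-l}$ whenever $n_l\le n\le G(n_l)$.*

*Proof.* Code the intervals one at a time, producing drafts $Q_1,Q_2,\dots$ and a fully coded law $P'$. The laws $Q_l$ and $P'$ can be coupled to agree unless some label is at least $l$. Hence $Q_l\to P'$ in total variation, and $Q_l\psi_n\to P'\psi_n$ for each $n$.

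For (a), apply Lemma B.1 at stage $l$ with tolerance $2^{-l}\delta$.

For (b), at stage $l$ first choose $n_l>n_{l-1}$ with $Q_l\psi_n\ge1-\eta-2^{-l}$ for all $n\ge n_l$. Then code interval $l$ so that
$$|Q_{l+1}\psi_n-Q_l\psi_n|\le2^{-l}\qquad\text{for all }n\le\max_{i\le l}G(n_i).$$
For $n_l\le n\le G(n_l)$, the changes from stage $l$ onward sum to at most $2\cdot2^{-l}$. ∎

### B.2 The Tilted Labeling

Take $\phi$ from Theorem 1(b). Give feature $k$ the label $l\ge1$ with probability $\varepsilon4^{-l}\phi_k(X_k)/p$, and the label $0$ otherwise. Label $0$ then has probability $1-\varepsilon\phi_k(X_k)/(3p)$, so every fully coded law is an $\varepsilon$-recoding.

**Lemma B.3.** *For this labeling, all drafts and all fully coded laws lie in $\mathcal P$.*

*Proof.* There is nothing to prove for (C1). Coordinatewise kernels preserve inequalities between measures, and they map the product of the marginals to the product of the new marginals. So overlap is preserved.

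For (C2), split the density of the reported data according to each feature's label and, for coded entries, its pair $(N,N')$. A piece is obtained from $\pi(\cdot,y)$ in three steps:

1. Multiply by the smooth label probabilities and by the probabilities of the pairs $(N,N')$.
2. Integrate out the erased coordinates and insert a rescaled copy of $\rho$ for each.
3. Apply an affine map to each coded coordinate.

Each piece is therefore in $C^\infty(\mathbb R^p)$. The pieces are supported in boxes with disjoint interiors, and only finitely many meet a compact subset of $(-\infty,2)^p$. So the sum is smooth there.

A piece is bounded by $\|\pi\|_\infty$ times a factor for each coordinate with label $l\ge1$. That factor is at most $4^{-l}\cdot2\|\rho\|_\infty2^{l}$. Hence the density tends uniformly to zero as any coordinate tends to $2$, and it is continuous on $\mathbb R^p$. ∎

**Lemma B.4.** *Under every draft, every statement that does not split under $P$ is false.*

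*Proof.* Consider a draft at stage $l$, write $Z'$ for the reported data, and let $(A,B,C)$ be a statement that does not split under $P$. Let $\mathcal E$ be the event that every feature in $C$ has label $l$. It has positive probability and is determined by $X'_C$.

Given $\mathcal E$, the vector $X'_C$ consists of fresh draws independent of everything else. Also, given $\mathcal E$, the pair $(Z_A,Z_B)$ has its law $\nu$ under $P_C^\phi$. By Theorem 1(b), $\nu$ is not a product law.

Suppose that $Z'_A\perp Z'_B\mid X'_C$. Then $Z_A'$ and $Z_B'$ are independent given $\mathcal E$. Restrict their joint law to the product event that all features in $A\cup B$ have label $0$. We find that
$$\prod_{k\in(A\cup B)\setminus\{0\}}\Big(1-\frac{\varepsilon\phi_k(x_k)}{3p}\Big)\,d\nu$$
is a product measure. The factor in front is a positive product function. So $\nu$ is a product law, a contradiction. ∎

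*Proof of Theorem 2.* Let $R\ne[p]$ be sufficient for a draft $Q$. By Lemma B.4, $(\{0\},R^c,R)$ splits under $P$, so $R\supseteq S$ by (1). This inclusion is trivial for $R=[p]$.

Let $\psi_n$ be the probability, given the data, that $\hat S_n\supseteq S$. We have shown that
$$Q\psi_n\ge Q(\hat S_n\text{ is sufficient for }Q)$$
for every draft $Q$. Both parts now follow from Lemmas B.2 and B.3, with $Q=Q_1$ in part (a). ∎

*Proof of Corollary 3.* The set $S$ is sufficient and invariant, and it is estimable by Theorems 4 and 5.

Let $T$ be an estimable invariant target, with estimator $\hat S_n$. This selector is safe on all laws. By invariance we may assume $X\in(0,1)^p$ under $P$. Theorem 2(b) gives a recoding $P'$ with $\limsup_nP'(\hat S_n\supseteq S(P))=1$. Since $P'(\hat S_n=T(P'))\to1$ and $T(P')=T(P)$, we get $T(P)\supseteq S(P)$. ∎

## Appendix C: Proofs of Theorems 4 and 5

Let $\Delta_j$ be the population version of $\hat\Delta_j$, given the functions $h_k$.

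*Proof of Theorem 4.* Each of the four means in $\hat\Delta_j$ averages complex variables of modulus at most one. Apply Hoeffding's inequality to the real and imaginary parts. Each mean deviates by more than $\lambda/4$ with probability at most $4e^{-n\lambda^2/64}=\alpha/(4pM^2)$. There are $4pM^2$ means in all. So with probability at least $1-\alpha$,
$$|\hat\Delta_j-\Delta_j|\le\lambda\qquad\text{for all }j\text{ and all rounds}.\tag{3}$$

For $j\notin S$, write $W_j=VV'$, where $V$ is a function of $X_S$ and $V'$ is a function of $X_{S^c}$. By independence, both products in $\Delta_j$ equal $E[V]\,E[V']\,E[YV]\,E[h_j(X_j)V']$. Hence $\Delta_j=0$, and on the event (3) feature $j$ is not selected. ∎

*Proof of Theorem 5(a).* By the minimality of $S$, the statement $(\{0\},\{j\},S\setminus\{j\})$ does not split for any $j\in S$. The quantity (2) is linear in $f$ and vanishes for constant $f$. Since $Y$ is binary, Lemma A.1 shows that $D_j$ is nonzero at all large resolutions. It has degree at most two in each of the $s-1$ functions $\phi_k$. Thus $d\le2(s-1)$.

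The term of degree zero is $\operatorname{Cov}(Y,g(X_j))$. It is nonzero for some step function $g$ if $X_j$ and $Y$ are dependent.

For a pure interaction, replace $Y$ by $\tilde Y=Y-EY$, which does not change $D_j$. Any function of a proper subset of $X_S$ is uncorrelated with $\tilde Y$. Therefore
$$D_j=E[\Phi]\cdot E\Big[\tilde Y\,g(X_j)\prod_{k\in S\setminus\{j\}}(\phi_k(X_k)-1)\Big].$$
The second factor has degree $s-1$. It is nonzero for some step functions, because $Y$ is not independent of $X_S$. The first factor has constant term one, so $d\le s-1$. ∎

*Proof of Theorem 5(b).* Fix a resolution $m_0$ that attains $d$. Fix $j\in S$, and let $d_j\le d$ be the lowest degree present in $D_j$. Put $\tau=p^{-1/2}$. In a round at resolution $m_0$, independence of signal and noise gives
$$\Delta_j=(E V')^2\,D_j\big(h_j,(e^{\mathrm i\tau h_k})_{k\in S\setminus\{j\}}\big),\qquad V'=\exp\Big(\mathrm i\tau\sum_{k\notin S}h_k(X_k)\Big).$$

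*The noise factor.* For every $x$, the sum $\sum_{k\notin S}h_k(x_k)$ has second moment at most $p/3$ over the draw of $h$. Since $1-\cos z\le z^2/2$, we get $E_h[1-\operatorname{Re}EV']\le1/6$. By Markov's inequality, $|EV'|\ge\frac12$ with probability at least $\frac23$.

*The signal factor.* Let $h_S$ collect the values of $h_k$ for $k\in S$. It is uniform on a cube of fixed dimension. Define
$$\Theta(h_S,\tau)=\tau^{-d_j}\,D_j\big(h_j,(e^{\mathrm i\tau h_k})_k\big),\qquad0<\tau\le1 .$$
Since $e^{\mathrm i\tau h}-1=\mathrm i\tau h+O(\tau^2)$, this function extends continuously to $\tau=0$. There it equals $\mathrm i^{d_j}$ times the lowest homogeneous part of $D_j$, a nonzero polynomial in $h_S$.

For $\tau>0$, the function $\Theta(\cdot,\tau)$ is real-analytic. It is not identically zero, because a nonzero polynomial cannot vanish on a product of infinite sets. So for each $\tau\in[0,1]$, $\Theta(\cdot,\tau)\ne0$ almost everywhere.

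By uniform continuity and the compactness of $[0,1]$, there is $c>0$ such that $|\Theta(h_S,\tau)|\ge c$ with probability at least $\frac12$ for every $\tau\in[0,1]$. We take one $c$ for all $j\in S$. It depends only on the law of $(Y,X_S)$.

*Conclusion.* The two factors use independent draws. So each round at resolution $m_0$ has $|\Delta_j|\ge cp^{-d/2}/4$ with probability at least $\frac13$. For large $K$, the assumption on $n$ gives $M\ge m_0$ and $cp^{-d/2}/4>2\lambda$. All $M$ rounds at this resolution fail with probability at most $(2/3)^M\le n^{-1/2}$. If one succeeds and (3) holds, then $j$ is selected. A union bound over $j\in S$ completes the proof. ∎

## Appendix D: Proofs for Section 5

*Proof of Theorem 6.* For (a), use the tilted labeling. Let $\psi_n$ be the probability, given the data, that every returned statement splits under $P$. By soundness and Lemmas B.3 and B.4, $Q\psi_n\to1$ for every draft $Q$. Apply Lemma B.2(b), and note that the same statements split under $P$ and under its recodings.

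For (b), declare two groups of coordinates independent when their joint empirical distribution function is uniformly within $n^{-1/4}$ of the product of their separate ones. Empirical distribution functions converge uniformly at rate $O_P(n^{-1/2})$. So each of these finitely many decisions is correct with probability tending to one. Return the statements that split according to the decisions. ∎

*Proof of Theorem 7.* **Basic properties.** A law and its recodings have the same coarsenings, so $\mathsf I_j^*$ is invariant. Discretizing at increasing resolutions and using martingale convergence gives $\mathsf I_j^*\ge\mathsf I_j$.

If $j\notin S$, then $j$ remains a noise feature in every coarsening, so $\mathsf I_j^*=0$. If $j\in S$, take $\phi$ from Theorem 1(b). Replace each $X_k$ with $k\ne j$ by a bit that equals one with probability $\phi_k(X_k)$, and replace $X_j$ by its cell at a fine resolution. Given that all the bits equal one, this cell and $Y$ are dependent. Hence $\mathsf I_j^*>0$.

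If the features are independent, then every coarsening $\tilde X$ satisfies
$$E[Y\mid\tilde X]-E[Y\mid\tilde X_{-j}]=E\big[\,E[Y\mid X]-E[Y\mid X_{-j}]\ \big|\ \tilde X\big].$$
Jensen's inequality then gives $\mathsf I_j^*\le\mathsf I_j$.

**Certifiability.** On a finite alphabet, $\mathsf I_j$ is a signed sum of terms $a^2/b$ with $0\le a\le b$, where $a$ and $b$ are probabilities and $0/0=0$. So it is continuous in the probability vector. By $L^1$ approximation, the supremum defining $\mathsf I_j^*$ may be restricted to kernels given by rational step functions. Enumerate these coarsenings by $i\ge1$.

The $i$th has a probability vector with, say, $r_i$ entries, each the mean of a known $[0,1]$-valued function of $(X,Y)$. Let $\mathcal B_i$ be the set of probability vectors whose entries are within $\sqrt{\log(2^{i+1}r_i/\alpha)/(2n)}$ of the sample means. Put
$$\hat\theta_n=\sup_i\ \min_{\mathcal B_i}\mathsf I_j .$$
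By Hoeffding's inequality, all the $\mathcal B_i$ contain the truth with probability at least $1-\alpha$. On that event $\hat\theta_n\le\mathsf I_j^*(P)$. Replacing $\alpha$ by $\alpha/n$ in the radius makes this probability tend to one as well. Each $\mathcal B_i$ shrinks to the truth, so $\hat\theta_n\to\mathsf I_j^*(P)$ in probability.

**Minimality.** Let $\theta\ge\mathsf I_j$ be invariant and certified by $\hat\theta_n$. We may assume $X\in(0,1)^p$. Take any coarsening of $P$, and use its outputs as labels in $\{1,2,\dots\}$. The erased draft $Q_1$ is a recoding of this coarsening, so it has the same value of $\mathsf I_j$.

Let $c<\mathsf I_j(Q_1)$. Since $\theta(Q_1)>c$, consistency gives an $n$ with $Q_1(\hat\theta_n>c)>\alpha$. By Lemma B.2(a), some recoding $P'$ of $P$ has $P'(\hat\theta_n>c)>\alpha$. Coverage under $P'$ forces $\theta(P')>c$, and so $\theta(P)>c$. Taking suprema over $c$ and over coarsenings gives $\theta(P)\ge\mathsf I_j^*(P)$. ∎

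*Proof of Proposition 8.* Write $P(Y=1\mid X)=\sigma(\sum_kf_k(X_k))$, where $\sigma$ is the logistic function. Then $S$ is the set of $k$ for which $f_k(X_k)$ is not almost surely constant.

Use the labeling of Section B.2 with $\phi\equiv1$. Every draft has independent features and finite log odds. Every fully coded law is an additive logistic model. By Lemma B.2(b), it suffices to show that any distinct $j,k\in S$ interact under every draft, say at stage $l$.

Let all features other than $j$ have label $0$, and put $b=\sum_{i\ne j}f_i(x_i)$. If feature $j$ has label $0$, the log odds equal $f_j(x_j)+b$. If it has label $l$, they equal
$$\chi(b)=\operatorname{logit}E[\xi_b],\qquad\xi_b=\sigma(f_j(X_j)+b).$$
Suppose that $j$ and $k$ do not interact. By Fubini's theorem, the difference of these two log odds is then almost surely free of $x_k$. But
$$\chi'(b)=1-\frac{\operatorname{Var}(\xi_b)}{E[\xi_b]\,(1-E[\xi_b])}<1,$$
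so $\chi(b)-b$ is strictly decreasing. Thus $f_k(X_k)$ is almost surely constant, contradicting $k\in S$. ∎
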